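# On the best acceptance distribution for generalized hill climbing: dense quadratic problems with small gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized hill climbing (GHC) algorithm accepts a move when a random threshold is at least the increase in cost. Johnson and Jacobson asked whether the threshold distribution can be tailored to optimize finite-time performance on a problem class. This paper answers the question, to leading order, for quadratic optimization over $\{-1,1\}^n$ with coefficients in $[-1,1]$ and total weight much larger than $n^{5/3}$. The class includes maximum cut on all graphs with that many edges. Suppose that the optimum has relative advantage at least $\gamma$ over a random solution. An explicit symmetric distribution is given for which single-flip GHC, with degree-scaled thresholds and no cooling, recovers a fraction $(1-o(1))/(2\ln(1/\gamma))$ of this advantage in $n^2$ iterations from any start. Here $n\to\infty$ first, and then $\gamma\to0$. This equals the guarantee of semidefinite programming, including the constant. It is optimal in polynomial time, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Among fixed threshold distributions, the limiting form of the optimal response is unique, and simulated annealing at a fixed temperature guarantees only the fraction $O(\gamma\ln(1/\gamma))$. A variant with persistent noise attains the optimal fraction in expectation on regular instances of sufficiently large constant degree.

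*Keywords:* Hill climbing algorithms; Noising method; Simulated annealing; Maximum cut; Finite-time performance; Semidefinite programming

## 1. Introduction

Intractable discrete optimization problems are commonly addressed in two ways. Relaxation methods solve a convex problem and round its solution, and often have worst-case guarantees. Stochastic local search methods keep one feasible solution and modify it by small moves. They are simpler, but their general convergence theory allows exponential running times.

Johnson and Jacobson [9] study local search through the *generalized hill climbing* (GHC) framework, in which a move with cost change $\Delta$ is accepted if a random threshold is at least $\Delta$. Exponential thresholds give simulated annealing, and deterministic thresholds give threshold accepting. Thresholds of both signs give a form of the noising method [3]. The aim of [9] is a theory that needs neither exponential thresholds nor a reversible Markov chain. That paper ends by asking whether this freedom can be used to optimize finite-time performance on specific problem classes.

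Maximum cut is a demanding test, because the limits of polynomial-time algorithms are known for it. A random cut contains half of the edges on average, and a local optimum need not contain more. A cut containing a fraction $(1+\gamma)/2$ of the edges is said to have *gain* $\gamma$. Given a graph with such a cut, Charikar and Wirth [2] obtain gain $\Omega(\gamma/\ln(1/\gamma))$ from the semidefinite relaxation of Goemans and Williamson [5]. Khot and O'Donnell [10] show that this order is optimal under the Unique Games Conjecture. O'Donnell and Wu [15] determine the exact threshold, which is $(1+o(1))\gamma/(2\ln(1/\gamma))$ as $\gamma\to0$. A proof of the conjecture has been announced in [16]. By comparison, Trevisan's spectral algorithm [18] guarantees gain $\exp(-O(1/\gamma))$.

Less is known for local search. Franz, Hoffmann and Salamon [4] show that some deterministic threshold sequence is optimal for each instance and horizon, but the sequence depends on the instance. Liu et al. [11] analyze reversible Glauber dynamics before it mixes, with guarantees for triangle-free graphs and planted models. Lovig et al. [12] use random thresholds for a planted tensor problem. Mei et al. [13] obtain worst-case guarantees for local optima of a relaxation with vector variables, which must then be rounded.

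The principal contribution of this paper is that, on sufficiently dense instances, the choice of threshold distribution is enough to reach the small-gain threshold of [15]. The algorithm keeps one solution, flips one variable at a time, and uses the true cost changes. It has no relaxation, rounding step or cooling schedule. Its Markov chain is in general not reversible, and the proof does not use its equilibrium distribution. Instead, the proof shows that the cost changes at a typical visited solution define a feasible solution of the dual semidefinite program. Choosing the distribution then reduces to a differential inequality in one variable. A matching necessary condition is also obtained.

Several ingredients are classical. The Lyapunov function in Appendix 1 is that of Hopfield [8]; see also [7]. The treatment of unstable points is a quantitative form of an idea from stochastic approximation [1,17]. Second-order conditions are used as dual certificates in [13], and the entropy estimate in Appendix 5 follows [11].

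Section 2 defines the problem and the algorithm. Section 3 states the results, Section 4 applies them to particular distributions, and Section 5 discusses their implications and limits. The proofs are in the appendices.

## 2. Definitions and notation

An *instance* is a nonzero symmetric $n\times n$ matrix $A$ with zero diagonal and $|A_{ij}|\le1$. The solution space is $\Omega=\{-1,1\}^n$, and neighbors differ in one coordinate. Define

$$f(x)=x^{\mathsf T}Ax,\qquad f^*=\max_{x\in\Omega}f(x),\qquad W=\sum_{i,j}|A_{ij}|,\qquad d=W/n .$$

Note that $d\le n$, and that a uniformly random solution has $E f=0$. The *gain* of the instance is $f^*/W$. The cost to be minimized is $c(x)=(W-f(x))/4$, so flipping $x_i$ changes the cost by $\Delta_i=x_i(Ax)_i$. If $-A$ is the adjacency matrix of a graph, then $c(x)$ counts the uncut edges and $d$ is the average degree.

Define the weights and normalized fields

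$$w_i=\max\Big\{d,\ \sum_j|A_{ij}|\Big\},\qquad h_i(x)=\frac{(Ax)_i}{w_i}\in[-1,1].$$

Then $\overline W=\sum_i w_i\le2W$. The instance is *regular* if $\sum_j|A_{ij}|=d$ for all $i$.

Let $R$ be a real random variable with $\Pr(R\ge0)>0$. The algorithm is shown in Fig. 1.

```
Start from any solution x
Repeat M times:
    Generate i uniformly from {1,...,n}
    Calculate the cost change Δ_i of flipping x_i
    Draw an independent copy of R
    Flip x_i if w_i R ≥ Δ_i
```

Fig. 1. The GHC algorithm with a fixed threshold distribution.

Let $X_t$ be the solution after $t$ iterations. Let $S$ be uniform on $\{0,\dots,M-1\}$ and independent of the algorithm. The best solution visited is at least as good as $X_S$.

**Definition 2.1.** Let $a(u)=\Pr(R\ge u)$. The *response function* of $R$ is

$$F(h)=\frac{a(-h)-a(h)}{a(-h)+a(h)} .$$

The denominator is at least $a(0)>0$, and $F$ is odd and nondecreasing. If $R$ is symmetric and has no atoms, then $F(h)=\Pr(|R|\le h)$ for $h\ge0$. In that case an iteration replaces $x_i$ by a random sign with mean $F(h_i)$.

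The thresholds in [9] are non-negative, but the same update can be obtained under that restriction. Propose the chosen variable two or three times in succession, with equal probability. Use the threshold $w_i\max\{R,0\}$ for the last proposal and zero for the others.

**Definition 2.2.** For $L\ge1$, $R$ is *$L$-smooth* if

(a) $R$ is symmetric and has no atoms;

(b) $F$ is twice continuously differentiable on $[-1,1]$, with $1/L\le F'\le L$ and $|F''|\le L$;

(c) $F(1)\le1-1/L$.

**Definition 2.3.** The *guarantee* of $R$ at gain $\gamma$ is

$$\rho_R(\gamma)=\liminf_{n\to\infty}\ \inf\ \frac{E[\max_{t\le n^2}f(X_t)]}{f^*}.$$

The infimum is over all initial solutions and all instances with $n$ variables, $d\ge n^{3/4}$, and gain at least $\gamma$.

**Definition 2.4.** Let $B$ be an instance with $n_0$ variables, scaled so that $\max|B_{uv}|=1$. Its *$k$-fold copy* has $k$ copies of each variable, with coefficient $B_{uv}$ between each copy of $u$ and each copy of $v$.

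The copy has $n=kn_0$ and $d\ge k/n_0$. If $q_u$ is the mean of the copies of $u$, then $f(x)=k^2q^{\mathsf T}Bq$. This is affine in each $q_u$, so $q$ can be rounded to signs, one coordinate at a time, without loss. In particular, copying preserves the gain.

Unless stated otherwise, $C$ denotes a positive absolute constant that may change between occurrences.

## 3. Proof of finite-time optimality

Theorem 3.1 gives the dual certificate, and Theorem 3.2 applies it to the tailored distribution. Theorem 3.3 gives necessary conditions, and Theorem 3.4 treats sparse regular instances.

**Theorem 3.1.** *Let $R$ be $L$-smooth and let $M\ge W$. For every instance and initial solution, with probability at least $1-CL^{12}n/d^{3/2}$, the solution $x=X_S$ satisfies*

$$\Big|f(x)-\sum_iw_ih_iF(h_i)\Big|\le W/L \tag{1}$$

*and, in the positive semidefinite order,*

$$A\preceq(1+1/L)\,\operatorname{diag}\big(w_i/F'(h_i)\big). \tag{2}$$

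**Proof.** See Appendix 1.

Note that $n/d^{3/2}=(n^{5/3}/W)^{3/2}$. Statement (1) describes the current value, while (2) bounds the value of every solution. The two can be compared term by term.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, suppose that $\eta\ge0$ and $\kappa\ge1$ satisfy*

(d) $1/F'(h)\le\eta+\kappa hF(h)$ *for all* $|h|\le1$.

*Then, with the probability given in Theorem 3.1,*

$$f(X_S)\ge\frac{f^*-\eta\overline W}{\kappa}-\frac{2W}{L}.$$

**Proof.** See Appendix 2.

**Definition 3.1.** For $0<\tau\le1/2$, let $\kappa_\tau=\ln(1+4/\tau^2)$. The *tailored threshold* is

$$R_\tau=\pm\,\tau\sqrt{\exp(\kappa_\tau U^2)-1},$$

where $U$ is uniform on $(0,1)$ and the sign is fair and independent of $U$.

**Theorem 3.2.** *Let $R=R_\tau$ and $M\ge W$. For every instance and initial solution, with probability at least $1-C\tau^{-24}n/d^{3/2}$,*

$$f(X_S)\ge f^*/\kappa_\tau-2\tau W. \tag{3}$$

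*In particular, for $\tau=\gamma/\ln^2(1/\gamma)$,*

$$\rho_{R_\tau}(\gamma)\ge\frac{1-o(1)}{2\ln(1/\gamma)}\qquad\text{as }\gamma\to0. \tag{4}$$

**Proof.** See Appendix 2.

The next theorem requires neither symmetry nor smoothness. Its condition (f) is the integrated form of $hFF'\ge\rho$, which is condition (d) with $\eta=0$ and $\kappa=1/\rho$.

**Theorem 3.3.** *Let $\Pr(R\ge0)>0$ and $0<\gamma<1/4$. If $\rho_R(\gamma)>\rho>0$, then*

(e) $F(2\gamma z)\ge z$ *for* $0<z\le\sqrt\rho$;

(f) $F(h_2)^2-F(h_1)^2\ge2\rho\ln(h_2/h_1)$ *for* $2\gamma\le h_1<h_2\le\rho/2$.

**Proof.** See Appendix 3.

The instances in this proof are regular, have coefficients of both signs, and have gain at most $2\gamma+o(1)$. From a suitable initial solution, they trap the algorithm for exponentially many iterations.

**Corollary 3.2.** *As $\gamma\to0$,*

$$\sup_R\rho_R(\gamma)=\frac{1+o(1)}{2\ln(1/\gamma)}.$$

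*If a family of thresholds with response functions $F_\gamma$ attains this asymptotic value, then $F_\gamma(\gamma^{1-t})\to\sqrt t$ for every $t\in(0,1)$.*

**Proof.** See Appendix 3.

For symmetric thresholds without atoms, this says that $\ln(|R|/\gamma)/\ln(1/\gamma)$ must converge in distribution to $U^2$. The next corollary compares the tailored threshold with all polynomial-time algorithms.

**Corollary 3.3.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Suppose that a randomized polynomial-time algorithm has expected value at least $\rho f^*$ on all instances with $d\ge n^{3/4}$ and gain at least $\gamma$. Then $\rho\le(1+o(1))/(2\ln(1/\gamma))$ as $\gamma\to0$.*

**Proof.** See Appendix 4.

For regular instances, the density requirement can be replaced by a constant lower bound on $d$ if the noise is drawn only once. The *persistent variant* first draws independent copies $\xi_1,\dots,\xi_n$ of $R_\tau$. It then follows Fig. 1, using

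$$R=-x_i\xi_i+T\Lambda$$

when variable $i$ is generated. Here $T>0$ is fixed, and $\Lambda$ is a fresh logistic variable with $\Pr(\Lambda\le u)=(1+\tanh u)/2$.

**Theorem 3.4.** *For every $\tau\in(0,1/2]$ there exist $T>0$ and $d_0$ with the following property. For every regular instance with $d\ge d_0$, every initial solution, and $M\ge n^2d$, the persistent variant satisfies*

$$E f(X_S)\ge f^*/\kappa_\tau-2\tau W.$$

**Proof.** See Appendix 5.

## 4. Illustrative examples

### 4.1. Simulated annealing and the classical noise distributions

Consider a scale family $F(h)=F_1(h/T)$, where $F_1(u)\le bu$ for $u\ge0$. The scale $T$ may depend on $\gamma$. Suppose that $\rho_R(\gamma)>\rho\ge8\gamma$. Condition (e) gives $T\le2b\gamma$. Condition (f) on $[\rho/4,\rho/2]$, together with $1-F^2\le2(1-F)$, then gives

$$1-F_1\Big(\frac{\rho}{8b\gamma}\Big)\ge\rho\ln2 .$$

For simulated annealing, $R=-T\ln U$ and $F_1(u)=\tanh(u/2)$. Substituting the tail of each distribution gives the first four bounds below, which hold for every choice of scale.

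| Threshold distribution | Guarantee $\rho_R(\gamma)$ |
|---|---|
| Symmetric uniform | $O(\gamma)$ |
| Centered normal | $O(\gamma\sqrt{\ln(1/\gamma)})$ |
| Exponential or logistic (annealing at a fixed temperature) | $O(\gamma\ln(1/\gamma))$ |
| Centered Cauchy | $O(\sqrt\gamma)$ |
| Tailored | $(1+o(1))/(2\ln(1/\gamma))$ |

### 4.2. Threshold accepting and local search

If $R$ is a positive constant, then $F$ vanishes near zero. Condition (e) fails, so there is no positive guarantee. If $R=0$, then $F=1$ on $(0,\infty)$, and condition (f) gives $\rho_R(\gamma)\le4\gamma$.

### 4.3. A ratio for the cut size

Condition (d) is also useful when the gain is large. Let $R=H(V)$, where $V$ is uniform on $(-1,1)$ and

$$H(u)=\tfrac12e^{u^2}\int_0^ue^{-s^2}\,ds.$$

Since $H(1)>1.01$, $F=H^{-1}$ on $[-1,1]$, and $R$ is $L$-smooth for all large $L$. The identity $H'=1/2+2uH$ is condition (d) with $\eta=1/2$ and $\kappa=2$.

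On regular graphs with $d/n^{2/3}\to\infty$, it follows that $f(X_S)\ge f^*/2-W/4-o(W)$ with probability tending to one. Since $f^*\le W$, the ratio $(W+f)/(W+f^*)$ of the cut found to the maximum cut is at least $5/8-o(1)$.

### 4.4. Arbitrary instances

Every instance with $n_0$ variables has gain at least $1/n_0$ [2]. To see this, take a random maximum matching of the variables, satisfy each matched pair, and give each pair and any unmatched variable an independent random sign.

Apply Theorem 3.2 to the $k$-fold copy, with $\tau=1/(n_0\ln^2n_0)$. The failure probability is at most $C\tau^{-24}n_0^{5/2}/\sqrt k$, which tends to zero for a suitable $k$ polynomial in $n_0$. Rounding the means gives a solution of the original instance whose value is at least $(1-o(1))/(2\ln n_0)$ times the optimum. Thus GHC on this encoding recovers the logarithmic guarantee obtained by semidefinite programming in [2,14].

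## 5. Implications and conclusions

For dense quadratic problems with small gain, the tailoring question of [9] has a sharp answer. One fixed distribution matches the semidefinite guarantee to leading order, while the classical fixed distributions lose a power of $\gamma$.

The constant has a simple interpretation. At fields of size $h$, the algorithm secures the fraction $hF(h)F'(h)$ of the available gain, and an instance can exploit the weakest scale. Since

$$\int_0^\infty hF(h)F'(h)\,\frac{dh}{h}\le\frac12,$$

the best choice spreads the total $1/2$ evenly over the logarithmic range from $\gamma$ to $1$.

The results have limits. The optimality is asymptotic in $\gamma$, and the ratio $0.878$ of [5] is not obtained. The powers of $L$ and $\tau$ are far too large to predict behavior at practical sizes. Theorem 3.3 concerns fixed distributions and worst-case initial solutions, so cooling schedules are limited only by Corollary 3.3. It remains open how far the exponent $5/3$ can be reduced when the thresholds are independent.

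## Appendix 1. Proof of Theorem 3.1

Since $d\le n$, the probability bound is trivial if $L>n$. Assume that $L\le n$, and continue the chain beyond iteration $M$.

Let $\langle u,v\rangle=\sum_iw_iu_iv_i$, with norm $\|\cdot\|$, and let $P_{ij}=A_{ij}/w_i$. Then $P$ is self-adjoint for this inner product. Its absolute row sums are at most one, so $\|P\|\le1$. Apply $F$ to vectors coordinatewise. For $h\in[-1,1]^n$, define

$$g(h)=PF(h)-h,\qquad D(h)=\operatorname{diag}(F'(h_i)).$$

Write $h^t=PX_t$, and let $E_t$ denote expectation given the first $t$ iterations. Then

$$E_t[X_{t+1}-X_t]=\frac{F(h^t)-X_t}{n},\qquad E_t[h^{t+1}-h^t]=\frac{g(h^t)}n, \tag{5}$$

and

$$E_t\|h^{t+1}-h^t\|^2\le\frac4n\sum_{i,j}\frac{A_{ij}^2}{w_i}\le4. \tag{6}$$

*Step 1: the fields move slowly.* On $[-1,1]^n$, define

$$\Phi(h)=\tfrac12\langle F(h),PF(h)\rangle-\sum_iw_i\int_0^{h_i}uF'(u)\,du .$$

Its values lie in $[-3W,W]$, and its gradient for the weighted inner product is $Dg$. Its Hessian is $DPD-D+\operatorname{diag}(F''(h_i)g_i)$. Since $|g_i|\le2$, the Hessian has norm at most $4L^2$. Taylor's theorem, (5) and (6) give

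$$E_t[\Phi(h^{t+1})-\Phi(h^t)]\ge\frac{\|g(h^t)\|^2}{Ln}-8L^2 .$$

Sum over $t=s,\dots,s+M-1$ and use $M\ge W$. For every integer $s\ge0$,

$$E\|g(h^{S+s})\|^2\le12L^3n. \tag{7}$$

At a solution $x$ with $h=Px$,

$$\sum_iw_ih_iF(h_i)-f(x)=\langle Px,F(h)-x\rangle=\langle x,g(h)\rangle .$$

Since $\|x\|^2\le2W$, Markov's inequality shows that (1) fails with probability at most $24L^5/d\le24L^5n/d^{3/2}$.

By (5), $h^{S+s}-h^S$ is the sum of $n^{-1}\sum_{j<s}g(h^{S+j})$ and a martingale. Hence (6) and (7) give

$$E\|h^{S+s}-h^S\|^2\le24L^3n(s/n)^2+8s\le24L^3n(1+s/n)^2. \tag{8}$$

*Step 2: failure of (2) forces a large displacement.* Let $x$ violate (2). In this step, the chain starts at $X_0=x$, expectation is written $E^x$, and $D=D(h^0)$.

The matrix $PD$ is similar to $QAQ$, where $Q=\operatorname{diag}\big((F'(h_i^0)/w_i)^{1/2}\big)$. Therefore there is a real vector $v$ with

$$\|v\|=1,\qquad PDv=(1+\lambda)v,\qquad 1/L<\lambda\le L .$$

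By the Cauchy–Schwarz inequality,

$$|v_i|\le\frac L{w_i}\sum_j|A_{ij}||v_j|\le\frac L{w_i}\Big(\sum_j\frac{A_{ij}^2}{w_j}\Big)^{1/2}\le\frac{L}{\sqrt{w_id}}\le\frac Ld . \tag{9}$$

Let $y_s=\langle v,X_s-x\rangle$ and $b=\langle v,F(h^0)-x\rangle$. Self-adjointness of $P$ and $D$ gives $\langle v,D(h^s-h^0)\rangle=(1+\lambda)y_s$. Hence, by (5),

$$y_{s+1}=(1+\lambda/n)y_s+(b+e_s)/n+\zeta_{s+1}, \tag{10}$$

where the $\zeta_s$ are martingale differences and

$$e_s=\langle v,F(h^s)-F(h^0)-D(h^s-h^0)\rangle.$$

Taylor's theorem and (9) give

$$|e_s|\le\frac{L^2}{2d}\|h^s-h^0\|^2. \tag{11}$$

Let $r=(1+\lambda/n)^{-1}$. Multiply (10) by $r^{s+1}$ and sum over $s\ge0$. Since $y_0=0$ and $y_s$ is bounded,

$$0=\frac b\lambda+Y+Z,\qquad\text{where}\quad Y=\frac1n\sum_{s\ge0}r^{s+1}e_s,\quad Z=\sum_{s\ge1}r^s\zeta_s .$$

As $E^xZ=0$, it follows that $Z=E^xY-Y$. Therefore

$$E^x|Z|\le2E^x|Y|. \tag{12}$$

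To bound the left-hand side from below, let $\sigma^2=\sum_iw_i^2v_i^2\ge d$. Given the past and the generated index $i$, the increment of $y$ has variance $w_i^2v_i^2(1-F(h_i)^2)$. By condition (c), this is at least $w_i^2v_i^2/L$. The increment has absolute value at most $2w_i|v_i|$. Hence

$$\frac{\sigma^2}{Ln}\le E_s\zeta_{s+1}^2\le\frac{4\sigma^2}n,\qquad|\zeta_{s+1}|\le4\sigma .$$

Since $\lambda\le n$, the sum $\sum_{s\ge1}r^{2s}$ lies between $n/(3\lambda)$ and $n/(2\lambda)$. Thus $E^xZ^2\ge\sigma^2/(3L^2)$, and the sum $V$ of the conditional variances of the terms of $Z$ is at most $2L\sigma^2$. Burkholder's inequality [6, Theorem 2.11] gives

$$E^xZ^4\le C\big(E^xV^2+E^x\sup_s|r^s\zeta_s|^4\big)\le CL^2\sigma^4.$$

By Hölder's inequality,

$$E^x|Z|\ge\frac{(E^xZ^2)^{3/2}}{(E^xZ^4)^{1/2}}\ge\frac{\sqrt d}{CL^4}.$$

Combine this with (11), (12) and $r\le e^{-1/(2Ln)}$. Every $x$ that violates (2) satisfies

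$$\frac1n\sum_{s\ge0}e^{-s/(2Ln)}E^x\|h^s-h^0\|^2\ge\frac{d^{3/2}}{CL^6}. \tag{13}$$

*Step 3: conclusion.* Let $p$ be the probability that $X_S$ violates (2). The Markov property, (13) and (8) give

$$\frac{p\,d^{3/2}}{CL^6}\le24L^3\sum_{s\ge0}e^{-s/(2Ln)}(1+s/n)^2\le CL^6n .$$

Hence $p\le CL^{12}n/d^{3/2}$. □

## Appendix 2. Proofs of Corollary 3.1 and Theorem 3.2

Evaluate the quadratic forms in (2) at an optimal solution. Condition (d) and (1) give

$$\frac{f^*}{1+1/L}\le\sum_i\frac{w_i}{F'(h_i)}\le\eta\overline W+\kappa\Big(f(X_S)+\frac WL\Big).$$

The left-hand side is at least $f^*-W/L$. Since $\kappa\ge1$, Corollary 3.1 follows.

Now let $R=R_\tau$ and $\kappa=\kappa_\tau\ge\ln17$. For $0\le h\le2$,

$$F(h)=\sqrt{\ln(1+h^2/\tau^2)/\kappa}\ \le\ \frac h{\tau\sqrt\kappa}.$$

Differentiating $F^2$ gives, for $0<h\le1$,

$$\frac1{F'(h)}=\kappa hF(h)+\kappa\tau^2\frac{F(h)}h\le\kappa hF(h)+\tau\sqrt\kappa. \tag{14}$$

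By symmetry and continuity, condition (d) holds with $\eta=\tau\sqrt\kappa$.

It remains to check smoothness. The function $u\mapsto u\sqrt{\ln(1+u^2)/u^2}$ extends smoothly to zero and has bounded first and second derivatives. Hence $F'$ and $|F''|$ are at most $C\tau^{-2}$ on $[-1,1]$. By (14), $F'\ge1/(2\kappa)$ there. Moreover,

$$1-F(1)\ge\frac{1-F(1)^2}2=\frac1{2\kappa}\ln\frac{4+\tau^2}{1+\tau^2}\ge\frac1{2\kappa}.$$

Thus $R_\tau$ is $L$-smooth with $L=C\tau^{-2}$, where $C\ge3$. The loss in Corollary 3.1 is at most $(2\tau/\sqrt\kappa+2/L)W\le2\tau W$, which proves (3).

For fixed $\tau$ and $d\ge n^{3/4}$, the failure probability tends to zero as $n\to\infty$. Since $|f|\le W\le n^2$, it follows that $\rho_{R_\tau}(\gamma)\ge1/\kappa_\tau-2\tau/\gamma$. The stated choice of $\tau$ gives (4). □

## Appendix 3. Proofs of Theorem 3.3 and Corollary 3.2

**Lemma A.1.** *Let $\gamma<\lambda\le1/2$, $0\le\mu\le\lambda<\lambda'$, $0\le q\le1$ and $z>0$. If*

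$$F(\mu q+\lambda'z)<q+z\quad\text{and}\quad F(\mu q-\lambda'z)>q-z, \tag{15}$$

*then $\rho_R(\gamma)\le(\mu q^2+2\mu qz)/\lambda+z^2$.*

**Proof.** Constants here may depend on $R$ and on all the parameters. Let $k$ be the largest integer with $\lambda/k>\gamma$, so that $\lambda/k\le2\gamma$. For a large even $m$, take $n=km$ variables in $k$ blocks of size $m$. Split the first block into halves $I_1$ and $I_2$.

Let $\bar A$ have entries $\mu+\lambda$ within each half, $\mu-\lambda$ between the two halves, and zero elsewhere. For $i<j$ in the same block, choose $A_{ij}=A_{ji}\in\{-1,1\}$ independently with mean $\bar A_{ij}$. Set all other entries of $A$ to zero.

A symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centered and bounded has spectral norm $O(\sqrt m)$ with probability tending to one [19, Section 4.4]. Fix a realization for which $A-\bar A$ has spectral norm $O(\sqrt m)$. This instance is regular, with $d=m-1$.

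Let $q_l$ be the mean of $x$ on $I_l$, and let $q_\pm=(q_1\pm q_2)/2$. Uniformly in $x$,

$$f(x)=m^2(\mu q_+^2+\lambda q_-^2)+O(m^{3/2}).$$

Hence $f^*=(\lambda+o(1))m^2$, and the gain tends to $\lambda/k$.

Let $\mathcal B$ be the set of solutions with $|q_1-q|\le z$ and $|q_2-q|\le z$. On $\mathcal B$, $|q_+-q|+|q_-|\le z$, and so

$$f(x)/f^*\le(\mu q^2+2\mu qz)/\lambda+z^2+o(1).$$

It suffices to show that the chain remains in $\mathcal B$ with probability tending to one, when it starts with both means within $4/m$ of $q$.

In the first block, $(\bar Ax)_i/m=\mu q_+\pm\lambda q_-$. On $\mathcal B$, this is within $\lambda z$ of $\mu q$. Also, $\sum_i((A-\bar A)x)_i^2=O(m^2)$. Therefore all but $O(1)$ variables of the first block satisfy $|h_i-\mu q|\le\lambda'z$.

Let $u=\mu q+\lambda'z$. Since $a$ is nonincreasing, the one-step change $\delta q_l$ satisfies, on $\mathcal B$,

$$\begin{aligned}nE_t[\delta q_l]&\le(1-q_l)a(-u)-(1+q_l)a(u)+O(1/m)\\&=(a(-u)+a(u))(F(u)-q_l)+O(1/m).\end{aligned}$$

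The corresponding lower bound holds with $u=\mu q-\lambda'z$. By (15), there is an $\varepsilon\in(0,z)$ such that, for large $m$, the drift on $\mathcal B$ is at most $-\varepsilon/n$ when $q_l\ge q+z-\varepsilon$, and at least $\varepsilon/n$ when $q_l\le q-z+\varepsilon$.

Consider a first exit from $\mathcal B$, and the last entry of the exiting coordinate into the adjacent strip of width $\varepsilon$. If $j$ iterations separate these times, then the martingale part of that coordinate moves by at least $\varepsilon/2+j\varepsilon/n$. Its increments are at most $8/m$ in absolute value. For given times, coordinate and direction, Azuma's inequality bounds the probability by

$$\exp\Big(-\frac{m^2(\varepsilon/2+j\varepsilon/n)^2}{128j}\Big)\le\exp\Big(-\frac{\varepsilon^2m}{64k}\Big).$$

A union bound shows that the chain remains in $\mathcal B$ for $e^{\Omega(n)}$ iterations with probability $1-e^{-\Omega(n)}$. □

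*Proof of Theorem 3.3.* Suppose that (e) fails at $z$. Apply the lemma with $q=\mu=0$, $\lambda=3\gamma/2$ and $\lambda'=2\gamma$. It gives $\rho_R(\gamma)\le z^2\le\rho$, a contradiction. Hence (e) holds. In particular, $\rho\le1$, and $F(h)^2\ge\rho$ for $h\ge2\gamma$.

Next, suppose that $F$ is differentiable at some $h\in[2\gamma,\rho/2]$ with $hF(h)F'(h)<\rho$. Set

$$q=F(h),\qquad\mu=h/q,\qquad\lambda=hq/\rho.$$

Then $\gamma<\mu\le\lambda\le1/2$ and $\lambda F'(h)<1$. Choose $\lambda'>\lambda$ with $\lambda'F'(h)<1$. Condition (15) holds for all small $z$. Letting $z\to0$ gives $\rho_R(\gamma)\le\mu q^2/\lambda=\rho$, again a contradiction.

Thus $(F^2)'\ge2\rho/h$ almost everywhere on $[2\gamma,\rho/2]$. The increase of a nondecreasing function is at least the integral of its derivative, so (f) follows. □

*Proof of Corollary 3.2.* Let $\ell=\ln(1/\gamma)$. The lower bound is (4). If $\rho_R(\gamma)>\rho=(1+\varepsilon)/(2\ell)$ for a fixed $\varepsilon>0$, then (f) gives

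$$1\ge2\rho\ln\frac\rho{4\gamma}=(1+\varepsilon)(1-o(1)),$$

which is false for small $\gamma$.

For a family attaining the asymptotic value, (f) holds with $\rho=(1-o(1))/(2\ell)$. On $[2\gamma,\gamma^{1-t}]$ it gives $F_\gamma(\gamma^{1-t})^2\ge t-o(1)$. On $[\gamma^{1-t},\rho/2]$ it gives $1-F_\gamma(\gamma^{1-t})^2\ge1-t-o(1)$. □

## Appendix 4. Proof of Corollary 3.3

The following result of O'Donnell and Wu [15] is used. There is a function $s(\gamma)=(1+o(1))\gamma/(2\ln(1/\gamma))$ such that, under the Unique Games Conjecture, for each small fixed $\gamma$ it is NP-hard to distinguish weighted maximum cut instances of gain at least $\gamma$ from those of gain at most $s(\gamma)$.

Given such an instance with $n_0$ vertices, form its $n_0^7$-fold copy. The copy has the same gain, and $d\ge n_0^6=n^{3/4}$. Suppose that $\rho>s(\gamma)/\gamma$. Since $f\le W$, the algorithm returns a solution with $f>s(\gamma)W$ with probability bounded away from zero in the first case. In the second case no such solution exists. Repetition distinguishes the two cases, so $\mathrm{NP}\subseteq\mathrm{BPP}$, a contradiction. □

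## Appendix 5. Proof of Theorem 3.4

Let $F$ be the response function of $R_\tau$, let $\kappa=\kappa_\tau$, and define

$$F_T(h)=E\tanh\big((h+R_\tau)/T\big)=E\,F(h+T\Lambda).$$

The function $F_T$ is smooth, with $F_T'>0$. The function $F$ is Lipschitz on the real line and continuously differentiable on $(-2,2)$. Hence $F_T\to F$ and $F_T'\to F'$ uniformly on $[-1,1]$ as $T\to0$. By (14), $T$ can be fixed so that

$$1/F_T'(h)\le2\tau\sqrt\kappa+\kappa hF_T(h)\qquad\text{for }|h|\le1. \tag{16}$$

Constants below depend only on $\tau$ and $T$. Let $P=A/d$, so that $\sum_j|P_{ij}|=1$ and $\sum_jP_{ij}^2\le1/d$. Write

$$x=X_S,\qquad h=Px,\qquad t_i=\tanh((h_i+\xi_i)/T),\qquad\epsilon=n/\sqrt d.$$

*Step 1: approximate local equilibrium.* Given $\xi$, an iteration resamples a random coordinate from its conditional law under

$$\pi(x)\propto\exp\big((\tfrac12x^{\mathsf T}Px+\xi^{\mathsf T}x)/T\big).$$

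Since $|\xi_i|\le2$, the initial relative entropy with respect to $\pi$ is at most $Cn$. Define

$$e_i=E[x_i\mid\xi,S,(x_j)_{j\ne i}]-t_i,\qquad\Sigma=\sum_i|e_i|.$$

By the chain rule and Pinsker's inequality, resampling coordinate $i$ at time $s$ reduces the relative entropy by at least $\frac12E[e_i^2\mid\xi,S=s]$. By convexity, an iteration reduces it by at least the average of these quantities over $i$. Summing over $s<M$ gives $E\sum_ie_i^2\le Cn^2/M\le C/d$. Therefore

$$E\Sigma^2\le Cn/d\le C\epsilon,\qquad E\Sigma\le C\epsilon. \tag{17}$$

For a function $\phi$ of $(x,\xi)$, let $\partial_i\phi$ be half the difference between its values at $x_i=1$ and $x_i=-1$. The quantity $\phi-(x_i+t_i)\partial_i\phi$ does not depend on $x_i$. Hence

$$E[(x_i-t_i)\phi]=E[(1-t_i^2)\partial_i\phi]+E\big[e_i\big(\phi-(x_i+t_i)\partial_i\phi\big)\big]. \tag{18}$$

*Step 2: averaging the noise.* Let $\psi_i(h,k,\xi_i)$ be bounded functions that are $C$-Lipschitz in $(h,k)\in[-1,1]\times[-C,C]$. Let $\bar\psi_i(h,k)$ be their means over $\xi_i$. For any random $y\in[-C,C]^n$, which may depend on $x$ and $\xi$,

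$$\Big|E\sum_i\big[\psi_i(h_i,(Py)_i,\xi_i)-\bar\psi_i(h_i,(Py)_i)\big]\Big|\le C\epsilon. \tag{19}$$

To prove this, bound the sum by its supremum over all $(x,y)$. By symmetrization, the expected supremum is at most

$$CE\sup_{x,y}\sum_iG_i\psi_i((Px)_i,(Py)_i,\xi_i),$$

where $G$ is an independent standard normal vector. The Sudakov–Fernique inequality [19, Section 7.2] states that, of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum. Applied given $\xi$, with an independent copy $G'$ of $G$, it bounds the last expression by

$$CE\sup_{x,y}\big(G^{\mathsf T}Px+G'^{\mathsf T}Py\big)\le C\sum_iE|(PG)_i|\le C\epsilon.$$

The same argument applies to $-\psi_i$, which proves (19).

Apply (18) with $\phi=h_i$, and then (19). This gives

$$E f(x)/d=E\sum_ix_ih_i=E\sum_ih_iF_T(h_i)+O(\epsilon). \tag{20}$$

*Step 3: the bound on the optimum.* Let $v\in\Omega$ be an optimal solution, and define

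$$\varphi_i=\frac{v_i}{F_T'(h_i)},\qquad u_i=\frac{(1-t_i^2)\varphi_i}T,\qquad Z=\sum_i\varphi_i(x_i-t_i).$$

For a fixed value of $h_i$, the mean of $u_i$ over $\xi_i$ is $v_i$. Neither $\varphi_i$ nor $t_i$ depends on $x_i$. With $\varphi_j'$ denoting the derivative in $h_j$, Taylor's theorem gives

$$\partial_iZ=\varphi_i+\sum_jP_{ij}\big[\varphi_j'(x_j-t_j)-u_j\big]+O(1/d). \tag{21}$$

In particular, $|\partial_iZ|\le C$. Apply (18) to $\phi=\varphi_iZ$ and sum over $i$ to obtain

$$EZ^2\le T\,E\sum_iu_i\partial_iZ+CE[(|Z|+1)\Sigma].$$

Since $C|Z|\Sigma\le Z^2+C^2\Sigma^2/4$, (17) gives $E\sum_iu_i\partial_iZ\ge-C\epsilon$. Substituting (21),

$$E[u^{\mathsf T}Pu]\le E\sum_iu_i\varphi_i+E\sum_j(Pu)_j\varphi_j'(x_j-t_j)+C\epsilon. \tag{22}$$

The function $\phi=(Pu)_j\varphi_j'$ is bounded, and $|\partial_j\phi|\le C\sum_iP_{ij}^2\le C/d$. By (17) and (18), the second sum in (22) has expectation $O(\epsilon)$.

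Two applications of (19), the second with $y=u+v$, give

$$E\sum_iu_i\varphi_i=E\sum_i\frac1{F_T'(h_i)}+O(\epsilon)$$

and

$$E[u^{\mathsf T}Pu]-v^{\mathsf T}Pv=E\sum_i(u_i-v_i)(P(u+v))_i=O(\epsilon).$$

Combining these estimates with (22), (16) and (20) leads to

$$\frac{f^*}d\le E\sum_i\frac1{F_T'(h_i)}+C\epsilon\le2\tau\sqrt\kappa\,n+\kappa\,\frac{Ef(x)}d+C\epsilon .$$

Therefore $Ef(x)\ge f^*/\kappa-(2\tau/\sqrt\kappa+C/\sqrt d)W$. Since $\kappa>1$, the theorem follows for sufficiently large $d_0$. □
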